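# A Gradient-Direction Method with Accelerated Global Convergence for Smooth Nonconvex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method of Yao, Lu, and Wei is designed around the angle between successive gradients. This paper asks how fast a method can be on general functions when such angle information is all it has. We give a deterministic method that sees only the unit vectors $\nabla f/\|\nabla f\|$, and no function values or gradient norms. Let $f$ be bounded below with a Lipschitz gradient. The method generates points whose average gradient norm is at most $\varepsilon$ after $O(\varepsilon^{-7/4})$ evaluations if the Hessian is also Lipschitz, and after $O(\varepsilon^{-5/3})$ evaluations if the third derivative is Lipschitz. These bounds are independent of the dimension, contain no logarithmic factors, and have the best exponents known for methods with full gradients. They count evaluations only, and their absolute constants are large.

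## 1. Introduction

We consider the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$
where $f$ is smooth, possibly nonconvex, and has gradient $g$. When $n$ is large, (1) is often solved by a conjugate gradient (CG) iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
Yao, Lu, and Wei [1], building on [2, 3], chose $\beta_k$ so that it carries the angle between $g_k$ and $g_{k-1}$. Under a strong Wolfe line search they proved $\liminf\|g_k\|=0$ for functions with a bounded level set and a Lipschitz gradient. Their work raises a basic question: how much convergence can angle information deliver by itself? To make this precise, we let a method evaluate only
$$\nu(x)=g(x)/\|g(x)\|\qquad(\nu(x)=0\text{ if }g(x)=0).\tag{3}$$

With function values and full gradients, much is known about the cost of reaching $\|g(x)\|\le\varepsilon$. Suitably restarted CG methods need $O(\varepsilon^{-2})$ gradients [4], which is optimal if only the gradient is Lipschitz [5]. Carmon et al. [6] obtained $O(\varepsilon^{-7/4}\log\varepsilon^{-1})$ for a Lipschitz Hessian and $O(\varepsilon^{-5/3}\log\varepsilon^{-1})$ for a Lipschitz third derivative. The first logarithm was removed in [7]; see also [8]. A logarithmic factor remains in the recent parameter-free $\varepsilon^{-5/3}$ method [9]. Deterministic lower bounds with exponents $12/7$ and $8/5$ are proved in [10]. The preprint [11], which we cite from memory and do not use, reports that $7/4$ and $5/3$ are sharp.

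Much less is known without magnitudes. Normalized gradient methods are classical [12], and CG methods invariant under nonlinear scalings of a quadratic go back at least to [13]. For convex functions, acceleration has been obtained from comparisons of function values [14], and from normalized gradients combined with subspace searches [15]. For nonconvex functions, comparisons give the bound $\widetilde O(n\varepsilon^{-2})$ [16]. The closest work is that of Wang et al. [17], who estimate a normalized Hessian and visit an $\varepsilon$-stationary point in $\widetilde O(n^2\varepsilon^{-3/2})$ comparisons when the Hessian is Lipschitz. To our knowledge, the best dimension-free bound for the oracle (3) has remained the $O(\varepsilon^{-2})$ of normalized gradient descent.

We show that directions alone give both accelerated exponents. Suppose that the gradient is $L$-Lipschitz, the $p$th derivative is $M$-Lipschitz for some $p\in\{1,2,3\}$, and the initial gap is at most $\Delta$. For small $\varepsilon$, our method uses
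$$O\big(\Delta L^{1/2}M^{1/(2p)}\varepsilon^{-(3p+1)/(2p)}\big)\tag{4}$$
evaluations of $\nu$ and generates points whose average gradient norm is at most $\varepsilon$. A randomly chosen one of these points is therefore $\varepsilon$-stationary in expectation. No deterministic rule based on directions can always single out such a point (Remark 11). For $p=3$, the bound (4) also removes the logarithm from the full-information bounds of [6, 9].

Section 2 explains the ideas and states the method. Section 3 proves the main inequality, Section 4 derives the complexity results, and Section 5 concludes.

## 2. Motivations and the New Method

### 2.1. The method of Yao, Lu, and Wei

Let $\bar\theta_k$ be the angle between $g_k$ and $g_{k-1}$. The parameter of [1] is
$$\beta_k^{\rm MDL}=\frac{\|g_k\|^2(1-\cos\bar\theta_k)-t\,g_k^T(x_k-x_{k-1})}{d_{k-1}^T(g_k-g_{k-1})},\qquad t\ge0 .$$
The factor $1-\cos\bar\theta_k$ depends only on (3). The rest of the formula uses gradient norms, and the line search uses function values. A method based on (3) alone generates the same points for $f$ and for $\varphi\circ f$ whenever $\varphi'>0$. Its guarantees for $f$ thus survive any unknown distortion of this kind.

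### 2.2. Motivations

We follow the principle of [6]: run an accelerated method as if $f$ were convex, and turn a failure into a long descent step. That work uses magnitudes at four places, and each needs a substitute.

1. *Acceleration.* We use a similar-triangles iteration, in the spirit of [18], whose steps are fixed by angles. A descent condition and the trapezoidal rule keep it nearly monotone without convexity. The trapezoidal rule is also used in [8].
2. *Making the gradient small.* A regularizer cannot be added to a function of unknown scale. We replace the accumulated regularizers of [19] by nested balls.
3. *Exploiting nonconvexity.* A violation of convexity cannot be measured, so we try the line through every query point. As in [6], the cubic term is favorable in one of the two directions along a line.
4. *Selecting a step.* The trial steps cannot be compared by value, and the errors of approximate comparisons would accumulate. We merge them by a rule that never degrades a good step.

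### 2.3. The new method

The first procedure works in a compact convex set $K$ of diameter at most $D$. Let $\Pi_K$ be the projection onto $K$. Throughout, ties are broken by any fixed rule.

**Algorithm 1** (Stage). The input is $K$, $D$, a point $x_0\in K$, and an integer $N\ge1$. Put $\tau=1/N$, $I=512N$, $H^2=4D^2/I$, and $z_0=x_0$. Perform the following steps for $k=0,\dots,I-1$, and return $x_I$.

*Step 1.* Let $\bar z_k$ be the projection of $z_k$ onto $\{z\in K:\nu(x_k)^T(z-x_k)\le0\}$. Put
$$d_k=\bar z_k-x_k,\qquad y_k=x_k+\tau d_k,\qquad \nu_k=\nu(y_k).$$

*Step 2.* Write $z(h)=\Pi_K(\bar z_k-h\nu_k)$ and $m(h)=\nu_k^T(x_k-z(h))$. If $x_k$ minimizes $\nu_k^Tz$ over $z\in K$, put $h_k=0$. Otherwise let $h_k$ be the least $h>0$ such that
$$\max\{\|z(h)-\bar z_k\|^2,\ 4h\,m(h)\}=H^2.\tag{5}$$
Put $z_{k+1}=z(h_k)$ and $m_k=m(h_k)$.

*Step 3.* If $m_k>0$, put $x_{k+1}=y_k+\frac\tau2(z_{k+1}-\bar z_k)$. Otherwise put $x_{k+1}=x_k$.

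The *query points* of the stage are $x_k$ and $y_k$ for $k<I$. They and $x_I$ lie in $K$, since the new point in Step 3 is $(1-\tau)x_k+\frac\tau2(\bar z_k+z_{k+1})$. The optimality condition of the projection gives
$$\|z(h)-a\|^2\le\|\bar z_k-a\|^2-\|z(h)-\bar z_k\|^2-2h\,\nu_k^T(z(h)-a),\qquad a\in K.\tag{6}$$
Hence $h\,m(h)\ge h\,\nu_k^T(x_k-a)-D^2/2$, and by continuity (5) has a solution whenever it is needed.

When the constraints are inactive and $m_k>0$, the directions obey a two-term recurrence like (2):
$$d_{k+1}=(1-\tau)d_k-(1-\tau/2)h_k\nu_k .$$

The second procedure needs some notation. Let $\Theta=\{\frac14,\frac12,1\}$. Every polynomial $\chi$ of degree at most three with $\chi(0)=0$ satisfies
$$\chi(1)=\tfrac19\big(4\chi'(\tfrac14)+3\chi'(\tfrac12)+2\chi'(1)\big).\tag{7}$$
Let $P$ be a multivariate polynomial of degree at most three with $P(0)=0$. For a vector $w$, put $\chi(\theta)=P(\theta w)$ and
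$$|P|_w=\tfrac19\big(4|\chi'(\tfrac14)|+3|\chi'(\tfrac12)|+2|\chi'(1)|\big).$$
Thus $|P|_w=0$ exactly when $P$ vanishes on $\mathbb Rw$. Given a point $u$ and a radius $R$, we call $w$ *admissible* if
$$\|w\|\le24R\quad\text{and}\quad \nu(u+\theta w)^Tw<0\ \text{ for all }\theta\in\Theta .$$

Let $\mathcal V$ be the space of polynomials on $\mathbb R^2$ of degree at most three that vanish at the origin, with the norm
$$\|Q\|=\max\{\|\nabla Q(\xi)\|:|\xi_1|+|\xi_2|\le1\}.$$
Let $Z$ consist of $e_1$, $e_2$, and the four points $(\pm\frac12,\pm\frac12)$, and let $\mathcal G=\{0,\pm\frac14,\pm\frac12\}^2$. Note that $|Q|_\xi\le\|Q\|$ for $\xi\in Z$. The numbers $\kappa_1,\kappa_3$ below are absolute constants, fixed in Lemma 7.

**Algorithm 2** (Merge). The input is an ordered pair $(v,w)$ of admissible vectors. Write $W\xi=\xi_1v+\xi_2w$.

*Step 1.* For each $\xi\in\mathcal G$, choose a unit vector $t_\xi\in\mathbb R^2$ orthogonal to $W^T\nu(u+W\xi)$.

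*Step 2.* Let $\widetilde Q$ minimize $\max_{\xi\in\mathcal G}|t_\xi^T\nabla\widetilde Q(\xi)|$ over the unit sphere of $\mathcal V$.

*Step 3.* If $|\widetilde Q|_{e_1}<\kappa_3$ and there is $\xi\in Z$ with $W\xi$ admissible and $|\widetilde Q|_\xi\ge\kappa_1$, return $W\xi$. Otherwise return $v$.

**Algorithm 3** (Cycle). The input is a point $x$, a radius $R>0$, and an integer $N\ge1$. Put $S=\lceil2\log_2N\rceil$, $r_s=4^{-s}R$, and $a_0=x$. Write $K_s=\bigcap_{j\le s}B(a_j,r_j)$, where the balls are closed.

*Step 1.* For $s=0,\dots,S-1$, let $a_{s+1}$ be the output of Algorithm 1 with input $K_s$, $2r_s$, $a_s$, and $N_s=\lceil2^{-s/2}N\rceil$.

*Step 2.* Let $u$ minimize $\nu(a_S)^Tz$ over $z\in K_S$.

*Step 3.* For every point $y\ne u$ queried in Steps 1 and 2, form the two *trial vectors* $\pm24R(y-u)/\|y-u\|$. Discard those that are not admissible.

*Step 4.* If none remains, put $x_+=u$. Otherwise let $v$ be the first remaining vector, replace $v$ by $\mathrm{Merge}(v,w)$ for each of the others $w$ in turn, and put $x_+=u+v$. Return $u$ and $x_+$.

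The method repeats Algorithm 3, starting each cycle at the previous $x_+$, and records the points $u$. We have $\sum_sN_s\le6N$, and a merge costs at most $37$ evaluations. Hence a cycle costs $O(N)$ evaluations of $\nu$. The projections and auxiliary minimizations involve no evaluations.

**Assumption A.** (i) The function $f$ is bounded below on $\mathbb R^n$, and $g$ is $L$-Lipschitz with $L>0$.

(ii) For some $p\in\{1,2,3\}$, the $p$th derivative of $f$ is $M$-Lipschitz in the operator norm, with $M>0$.

For $p=1$, part (ii) follows from (i) with $M=L$. Let $P_x$ be the Taylor polynomial of degree $p$ of $v\mapsto f(x+v)-f(x)$. We use (ii) only through
$$|f(x+v)-f(x)-P_x(v)|\le M\|v\|^{p+1},\qquad\|g(x+v)-\nabla P_x(v)\|\le M\|v\|^p.\tag{8}$$

We also allow inexact directions. From now on, $\nu(x)$ is the normalization, as in (3), of a vector $\tilde g(x)$ such that
$$\|\tilde g(x)-g(x)\|\le\delta\tag{9}$$
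at all queried points. The exact oracle has $\delta=0$. The algorithms use none of $L$, $M$, $p$, $\delta$.

## 3. Convergence Analysis

Assumption A and (9) hold throughout this section. We begin with one stage.

**Lemma 4.** *In Algorithm 1, put $\omega=L\tau^2D^2+MD^{p+1}+\delta D$ and $C_1=1537$.*

*(i) Every query point $y$ satisfies $f(x_I)\le f(y)+C_1\omega$.*

*(ii) For every $u\in K$, some query point $y$ satisfies*
$$g(y)^T(y-u)\le\tfrac1{32}\big(f(x_0)-f(x_I)\big)+C_1\omega .$$

*Proof.* Fix $k$ and put $G_k=\|\tilde g(y_k)\|$. Let $c_3$ be the cubic coefficient of $Q(t)=P_{x_k}(td_k)$. Since $6c_3=Q'(1)+Q'(-1)-2Q'(0)$, the Lipschitz condition and (8) give $|c_3|\le(LD^2+MD^{p+1})/3$. Also,
$$Q(\tau)=\tfrac\tau2\big(Q'(0)+Q'(\tau)\big)-\tfrac12c_3\tau^3 .$$
Using (8) again, we obtain
$$f(y_k)-f(x_k)\le\tfrac\tau2\big(g(x_k)+g(y_k)\big)^Td_k+2\tau(L\tau^2D^2+MD^{p+1}).$$
Step 1 ensures $g(x_k)^Td_k\le\delta D$. Therefore
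$$f(y_k)\le f(x_k)+\tfrac\tau2G_k\nu_k^Td_k+2\tau\omega.\tag{10}$$

Taking $a=\bar z_k$ in (6) shows that $\nu_k^T(z_{k+1}-\bar z_k)\le0$. Moreover, $\|z_{k+1}-\bar z_k\|^2\le H^2\le\tau D^2$. If $m_k>0$, the Lipschitz condition thus gives
$$f(x_{k+1})\le f(y_k)+\tfrac\tau2G_k\nu_k^T(z_{k+1}-\bar z_k)+\tau\omega\le f(y_k)+\omega.\tag{11}$$
If $m_k\le0$, then $\nu_k^Td_k\ge-m_k\ge0$, and so
$$f(x_{k+1})=f(x_k)\le f(y_k)-\tau g(y_k)^Td_k+\tfrac12L\tau^2D^2\le f(y_k)+\omega.\tag{12}$$
Put $m_k^+=\max\{m_k,0\}$. Then
$$f(x_{k+1})\le f(x_k)-\tfrac\tau2G_km_k^++3\tau\omega .$$
For $m_k>0$ this is the sum of (10) and the first inequality of (11), and otherwise it is trivial. Summation gives $f(x_I)\le f(x_k)+1536\,\omega$ for all $k\le I$. Together with (11) and (12), this proves (i). Summation also gives
$$\frac\tau2\sum_{k<I}G_km_k^+\le\Phi:=f(x_0)-f(x_I)+1536\,\omega.\tag{13}$$

For (ii), it suffices to find a query point with $g(y)^T(y-u)\le\Phi/32+2\omega$. Put $\Gamma_k=\nu_k^T(x_k-u)$. Since $g(y_k)^Td_k\le\delta D+L\tau D^2$, we have
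$$g(y_k)^T(y_k-u)\le G_k\Gamma_k+2\omega.\tag{14}$$
Note that $\Phi\ge0$. If some $\Gamma_k\le0$, take $y=y_k$. If some $\nu(x_k)^T(x_k-u)\le0$, take $y=x_k$.

In the remaining case, (5) holds at every step, and $u$ belongs to every set used in Step 1. Hence $\|\bar z_k-u\|\le\|z_k-u\|$, and (6) yields
$$\|z_{k+1}-u\|^2-\|z_k-u\|^2\le-\|z_{k+1}-\bar z_k\|^2-2h_k(\Gamma_k-m_k).$$
Let $\mathcal A=\{k:\Gamma_k<2m_k\}$. For $k\in\mathcal A$, the right side is at most $2h_km_k\le H^2/2$. For $k\notin\mathcal A$, we have $\Gamma_k-m_k\ge m_k^+$, so by (5) the right side is at most $-H^2/2$. Summing, we get
$$|\mathcal A|\ge I/2-D^2/H^2=I/4 .$$
By (13), $\sum_{k\in\mathcal A}G_k\Gamma_k\le4\Phi/\tau$. Some $k\in\mathcal A$ therefore has $G_k\Gamma_k\le16\Phi/(\tau I)=\Phi/32$, and (14) finishes the proof. ∎

The next lemma shows that a cubic which is noticeably nonconvex on $[0,1]$ falls at least quadratically on one side.

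**Lemma 5.** *Let $Q$ be a univariate polynomial of degree at most three with $Q(0)=0$. Let $\lambda$ be either $Q'(0)-Q(1)$ or $Q(1)-Q'(1)$. If $\lambda>0$ and $|Q(1)|\le2\lambda$, then there is $\sigma\in\{1,-1\}$ such that*
$$\frac{d}{dt}Q(\sigma t)\le-\lambda t\qquad\text{for all }t\ge3 .$$

*Proof.* We can write $Q(t)=Q(1)t-\lambda t(t-1)+c_3q(t)$, where $q(t)=t^2(t-1)$ in the first case and $q(t)=t(t-1)^2$ in the second. In both cases $q'(t)\ge0$ for $|t|\ge1$. Let $t\ge3$. If $c_3\le0$, then $Q'(t)\le3\lambda-2\lambda t\le-\lambda t$. If $c_3>0$, then $Q'(-t)\ge-\lambda+2\lambda t\ge\lambda t$. ∎

We now turn to a full cycle and define
$$\eta=\frac{LR^2}{N^2}+MR^{p+1}+\delta RN^2 .$$
Let $\omega_s$ be the value of $\omega$ in stage $s$. Since $N_s^2\ge2^{-s}N^2$ and $N^2\le2^S<2N^2$, we have
$$\omega_s\le16\cdot8^{-s}\eta,\qquad\|\tilde g(a_S)-g(u)\|\le\delta+Lr_S\le2^{1-S}\eta/R.\tag{15}$$
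Step 2 gives $f(u)\le f(a_S)+r_S(\delta+Lr_S)\le f(a_S)+2\eta$. Lemma 4(i) gives $f(a_{s+1})\le f(a_s)+C_1\omega_s$. Consequently,
$$f(u)\le f(x)+20C_1\eta.\tag{16}$$

**Lemma 6.** *In Algorithm 3, suppose that $E:=R\|g(u)\|/16\ge2048(C_1+1)\eta$. Then either $f(u)\le f(x)-E$, or some trial vector $w$ satisfies*
$$w^T\nabla P_u(\theta w)\le-E\qquad\text{for all }\theta\in\Theta.\tag{17}$$

*Proof.* Put $F_s=f(a_s)-f(u)$, and assume that $F_0<E$.

We first find a ball that carries a large part of the gradient. Each $K_s$ has nonempty interior, by induction, because $a_{s+1}\in K_s$. The Karush–Kuhn–Tucker conditions for Step 2 therefore give
$$-\tilde g(a_S)=\sum_s\mu_sb_s,\qquad\mu_s\ge0,\qquad b_s=(u-a_s)/r_s,$$
where the sum is over the active indices, those with $\|u-a_s\|=r_s$. If $j<s$ are active, then $a_s\in B(a_j,r_j)$, and so
$$r_s\,b_j^Tb_s=r_j-b_j^T(a_s-a_j)\ge0 .$$
It follows that $\mu_s\le-\tilde g(a_S)^Tb_s$ for each active $s$.

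By (15), $\sum_s\mu_s\ge\|\tilde g(a_S)\|\ge(16E-2\eta)/R>0$. Hence some active index $i$ has $\mu_i\ge2^{-i-1}(16E-2\eta)/R$. Using (15) once more,
$$g(u)^T(a_i-u)\ge r_i\big(\mu_i-2^{1-i}\eta/R\big)\ge8^{-i}(8E-3\eta)\ge7\cdot8^{-i}E.\tag{18}$$

Next we find an index $s$ and a queried point $y\in K_s$ such that $Q(t)=P_u(t(y-u))$ satisfies the hypotheses of Lemma 5 with
$$\lambda\ge8^{-s}E/16.\tag{19}$$

*Case 1: $F_i<8^{-i}E$.* Take $s=i$ and $y=a_i$. By (18), $Q'(0)\ge7\cdot8^{-s}E$. By (8), $Q(1)\le F_s+Mr_s^{p+1}\le2\cdot8^{-s}E$. Hence $\lambda=Q'(0)-Q(1)\ge5\cdot8^{-s}E$ and $|Q(1)|\le\lambda$.

*Case 2: $F_i\ge8^{-i}E$.* Since $F_0<E$, there is $s<i$ with
$$F_s<8^{-s}E\qquad\text{and}\qquad F:=F_{s+1}\ge8^{-s-1}E .$$
Then $f(a_s)-f(a_{s+1})\le7F$. By (15) and the hypothesis on $E$, we also have $(C_1+1)\omega_s\le F/16$. Apply Lemma 4(ii) to stage $s$ and the point $u\in K_s$, and let $y$ be the resulting query point. The two parts of Lemma 4, together with (8), give
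$$Q(1)\ge F-(C_1+1)\omega_s\ge\tfrac{15}{16}F,\qquad Q'(1)\le\tfrac7{32}F+(C_1+1)\omega_s\le\tfrac9{32}F .$$
Hence $\lambda=Q(1)-Q'(1)$ is at least $Q(1)/2>0$ and at least $F/2$, which proves (19).

In both cases $y\neq u$ because $\lambda>0$, and $\|y-u\|\le2r_s$. Thus $T=24R/\|y-u\|\ge12\cdot4^s$. Take the trial vector $w=\sigma T(y-u)$, with $\sigma$ from Lemma 5. For $\theta\ge\frac14$ we have $\theta T\ge3$, and therefore
$$w^T\nabla P_u(\theta w)=\frac d{d\theta}Q(\sigma T\theta)\le-\lambda\theta T^2\le-\tfrac94\,2^sE\le-E.\qquad∎$$

It remains to show that Step 4 keeps a fixed fraction of this descent, although the method cannot tell which trial vector satisfies (17). For $Q,\widetilde Q\in\mathcal V$, write
$$[Q,\widetilde Q]=\partial_1Q\,\partial_2\widetilde Q-\partial_2Q\,\partial_1\widetilde Q .$$

**Lemma 7.** *There are absolute constants $1\ge\kappa_0\ge\kappa_1\ge\dots\ge\kappa_4>0$ such that the following hold for all $Q,\widetilde Q\in\mathcal V$ of norm one.*

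*(i) Either $\max\{|Q|_{e_1},|Q|_{e_2}\}\ge\kappa_0$, or some $\xi\in Z$ satisfies $\xi^T\nabla Q(\theta\xi)\le-\kappa_0$ for all $\theta\in\Theta$.*

*(ii) Suppose that $|[Q,\widetilde Q]|<\kappa_4$ on $\mathcal G$. Then, for $\xi\in Z$ and $0\le i\le3$, the inequality $|Q|_\xi\ge\kappa_i$ implies $|\widetilde Q|_\xi\ge\kappa_{i+1}$.*

*Proof.* (i) By compactness, it suffices to show that the continuous function
$$Q\mapsto\max\Big\{|Q|_{e_1},\ |Q|_{e_2},\ \max_{\xi\in Z}\min_{\theta\in\Theta}\big(-\xi^T\nabla Q(\theta\xi)\big)\Big\}$$
is positive on the unit sphere. If its first two entries vanish, then $Q=\xi_1\xi_2(\alpha+\beta\xi_1+\gamma\xi_2)$. Thus $Q(\theta\xi)=\theta^2A(\xi)+\theta^3B(\xi)$, with $A$ even and $B$ odd.

If $\alpha\ne0$, choose $\xi=(\pm\frac12,\pm\frac12)$ with $A(\xi)<0$, and replace it by $-\xi$ if necessary to get $B(\xi)\le0$. If $\alpha=0$, then $(\beta,\gamma)\ne0$, so one of these four points has $B(\xi)<0$. In both cases $Q(\theta\xi)$ has a negative derivative for all $\theta>0$.

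(ii) Suppose first that $[Q,\widetilde Q]=0$ on $\mathcal G$. This polynomial has degree at most four and $\mathcal G$ is a $5\times5$ grid, so it vanishes identically. We claim that $Q$ then vanishes on every line through the origin on which $\widetilde Q$ vanishes.

After a rotation, the line is $\xi_2=0$, and $\widetilde Q=\xi_2^kq$ with $k\ge1$ and $q(\xi_1,0)\not\equiv0$. Divide the identity $[Q,\widetilde Q]=0$ by $\xi_2^{k-1}$ and set $\xi_2=0$. This gives $k\,q(\xi_1,0)\,\partial_1Q(\xi_1,0)\equiv0$. Since $Q(0)=0$, the claim follows.

Consequently, the continuous function $\max\{|\widetilde Q|_\xi,\max_{\mathcal G}|[Q,\widetilde Q]|\}$ is positive on the compact set of triples $(Q,\widetilde Q,\xi)$ with $\|Q\|=\|\widetilde Q\|=1$, $\xi\in Z$, and $|Q|_\xi\ge\kappa_i$. For $i=0,\dots,3$ in turn, let $\kappa_{i+1}\in(0,\kappa_i]$ be a lower bound for it on that set. Since $\kappa_4\le\kappa_{i+1}$, assertion (ii) follows. ∎

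Put $\zeta=M(24R)^{p+1}+24\delta R$, so that $\zeta\le24^4\eta$. If $u+a$ is queried and $\|a\|,\|w\|\le24R$, then (8) and (9) give
$$|w^T\tilde g(u+a)-w^T\nabla P_u(a)|\le\zeta.\tag{20}$$
Let $w$ be admissible and $\chi(\theta)=P_u(\theta w)$. On $\Theta$ we have $\chi'\le\zeta$, and hence $\chi'\le-|\chi'|+2\zeta$. By (7) and (8),
$$f(u+w)\le f(u)-|P_u|_w+3\zeta.\tag{21}$$

**Lemma 8.** *The vector $v_+=\mathrm{Merge}(v,w)$ is admissible. If $\max\{|P_u|_v,|P_u|_w\}>4\zeta/\kappa_4$, then*
$$|P_u|_{v_+}\ge\max\{|P_u|_v,\ \kappa_4|P_u|_w\}.$$

*Proof.* Admissibility holds by construction. Put $Q(\xi)=P_u(W\xi)$. Then $Q\in\mathcal V$, $|Q|_\xi=|P_u|_{W\xi}$, and
$$\|Q\|\ge\max\{|P_u|_v,|P_u|_w\}>4\zeta/\kappa_4 .$$
Let $\widehat Q=Q/\|Q\|$. Note that $\|W\xi\|\le24R$ whenever $|\xi_1|+|\xi_2|\le1$.

By (20) and the choice of $t_\xi$, we have $|t_\xi^T\nabla\widehat Q(\xi)|\le2\zeta/\|Q\|<\kappa_4/2$ on $\mathcal G$. The minimizer $\widetilde Q$ obeys the same bound. Both gradients have norm at most one on $\mathcal G$. Computing their determinant in an orthonormal basis that contains $t_\xi$, we get $|[\widehat Q,\widetilde Q]|<\kappa_4$ on $\mathcal G$. So Lemma 7(ii) applies to this pair in either order.

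Suppose that the test in Step 3 succeeds with $\xi$. Then $|\widetilde Q|_\xi\ge\kappa_1$ gives $|\widehat Q|_\xi\ge\kappa_2$, while $|\widetilde Q|_{e_1}<\kappa_3$ gives $|\widehat Q|_{e_1}<\kappa_2$. Hence
$$|P_u|_{v_+}\ge\kappa_2\|Q\|>|P_u|_v .$$

Suppose that the test fails. There is $\xi\in Z$ with $W\xi$ admissible and $|\widehat Q|_\xi\ge\kappa_0$. Indeed, in the first alternative of Lemma 7(i) we take $e_1$ or $e_2$. In the second, admissibility follows from (20) and $\kappa_0\|Q\|>\zeta$. This $\xi$ has $|\widetilde Q|_\xi\ge\kappa_1$, so the failure means that $|\widetilde Q|_{e_1}\ge\kappa_3$. Hence $v_+=v$ satisfies $|P_u|_v\ge\kappa_4\|Q\|$.

In both cases the result follows from $\|Q\|\ge|P_u|_w$. ∎

We can now prove the main inequality.

**Theorem 9.** *There are absolute constants $c,C_2>0$ with the following property. Suppose that Assumption A holds, and that (9) holds at the points queried by Algorithm 3. Then, for all $x$, $R>0$, and $N\ge1$,*
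$$f(x_+)\le f(x)-cR\|g(u)\|+C_2\Big(\frac{LR^2}{N^2}+MR^{p+1}+\delta RN^2\Big).\tag{22}$$

*Proof.* By (21), we always have $f(x_+)\le f(u)+3\zeta$. Put
$$E=R\|g(u)\|/16,\qquad c=\kappa_4/16,\qquad C_0=2048(C_1+1)+5\cdot24^4/\kappa_4^2 .$$
If $E<C_0\eta$, then (22) follows from (16). If $f(u)\le f(x)-E$, then (22) is immediate.

Otherwise, Lemma 6 supplies a trial vector $w$ satisfying (17), and $E>4\zeta/\kappa_4^2$. By (20), $w$ is admissible, and $|P_u|_w\ge E$. Once Step 4 has processed $w$, the current vector $v$ satisfies
$$|P_u|_v\ge\kappa_4E>4\zeta/\kappa_4,$$
either by Lemma 8 or because $w$ came first. By Lemma 8 again, no later merge decreases $|P_u|_v$. Now (21) gives $f(x_+)\le f(u)-\kappa_4E+3\zeta$, and (16) yields (22). ∎

A normalized gradient step of length $R$ satisfies an inequality like (22) with an error of order $LR^2$. With exact directions, a cycle replaces this error by $LR^2/N^2+MR^{p+1}$ at the price of $O(N)$ evaluations.

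## 4. Complexity Results

Let $u_j$ be the point $u$ of the $j$th cycle, and let $\Delta\ge f(x^0)-\inf f$, where $x^0$ is the starting point.

**Theorem 10.** *Suppose that Assumption A and (9) hold. Then $J$ cycles with parameters $R$ and $N$ use $O(JN)$ evaluations of $\nu$, and*
$$\frac1J\sum_{j=1}^J\|g(u_j)\|\le C\Big(\frac{\Delta}{JR}+\frac{LR}{N^2}+MR^p+\delta N^2\Big),\tag{23}$$
*where $C\ge1$ is an absolute constant. Moreover, the following hold.*

*(a) Let $\varepsilon>0$ satisfy $\varepsilon^{p+1}\le M\Delta^p$ and $M\varepsilon^{p-1}\le L^p$. Put $\varepsilon'=\varepsilon/(4C)$ and*
$$R=(\varepsilon'/M)^{1/p},\qquad N=\big\lceil\sqrt{LR/\varepsilon'}\,\big\rceil,\qquad J=\lceil\Delta/(\varepsilon'R)\rceil .$$
*If $\delta\le\varepsilon'/N^2$, then the average in (23) is at most $\varepsilon$, and the number of evaluations is given by (4). For $p=2$ and $p=3$, respectively, it is*
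$$O\big(\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}\big)\qquad\text{and}\qquad O\big(\Delta L^{1/2}M^{1/6}\varepsilon^{-5/3}\big).$$

*(b) Let $\delta=0$, $R=J^{-1/(p+1)}$, and $N=\lceil J^{(p-1)/(2p+2)}\rceil$. This choice needs no knowledge of $\Delta$, $L$, or $M$, and the average in (23) is*
$$O\big((\Delta+L+M)(JN)^{-2p/(3p+1)}\big).$$

*(c) Let $\delta=0$, and let cycle $j$ use a radius $R_j$ and any $N\ge1$. If $R_j\to0$ and $\sum R_j=\infty$, then $\liminf\|g(u_j)\|=0$ under Assumption A(i) alone.*

*Proof.* Summing (22) over the cycles and dividing by $cJR$ gives (23).

In (a), each of the four terms in the parentheses in (23) is at most $\varepsilon'$. The conditions on $\varepsilon$ make the arguments of both ceilings at least one. Hence
$$JN\le4\Delta L^{1/2}M^{1/(2p)}(\varepsilon')^{-(3p+1)/(2p)} .$$

In (b), the right side of (23) is at most $C(\Delta+L+M)J^{-p/(p+1)}$, and $JN\le2J^{(3p+1)/(2p+2)}$.

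For (c), use (22) with $p=1$ and $M=L$ to obtain
$$c\sum_{j\le J}R_j\|g(u_j)\|\le\Delta+2C_2L\sum_{j\le J}R_j^2 .$$
Divide by $\sum_{j\le J}R_j$ and let $J\to\infty$. ∎

**Remark 11.** In (a), some $u_j$ is $\varepsilon$-stationary, and a uniformly random $u_j$ has expected gradient norm at most $\varepsilon$. A deterministic method using only (3) cannot always name such a point. Indeed, the functions $\tanh(x-a)$ on $\mathbb R$ have common bounds $\Delta,L,M$, and all have $\nu\equiv1$. The output $\hat x$ is therefore independent of $a$, and for $a=\hat x$ the derivative at $\hat x$ equals one.

The tolerance for errors also gives a result for methods that can only compare two function values. We use the following result of Zhang and Li [16]. Suppose that $g$ is $L$-Lipschitz, $\vartheta\in(0,\frac12]$, and $\gamma>0$. Then $O(n\log(n/\vartheta))$ comparisons produce a unit vector that is within $\vartheta$ of $g(x)/\|g(x)\|$ whenever $\|g(x)\|\ge\gamma$.

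**Corollary 12.** *Suppose that Assumption A holds, that $\Delta,L,M$ are known, and that $\varepsilon$ is as in Theorem 10(a). Then points with average gradient norm at most $\varepsilon$ can be generated from*
$$O\Big(n\,\Delta L^{1/2}M^{1/(2p)}\varepsilon^{-(3p+1)/(2p)}\log\frac{2nL}{M^{1/p}\varepsilon^{(p-1)/p}}\Big)$$
*exact comparisons of function values.*

*Proof.* Take the estimated unit vector as $\nu(x)$, and put $\tilde g(x)=\max\{\|g(x)\|,\gamma\}\,\nu(x)$. All points queried in a cycle lie within $24R$ of $u$. Hence (9) holds in that cycle with
$$\delta=\vartheta(\|g(u)\|+24LR)+2\gamma .$$
Choose $\gamma=LR/N^4$ and $\vartheta=\min\{\frac12,c/(2C_2)\}/N^4$. Then
$$C_2\delta RN^2\le\tfrac c2R\|g(u)\|+14C_2LR^2/N^2 .$$
So (22) holds without the $\delta$ term and with other absolute constants. The proof of Theorem 10(a) now applies, and each direction costs $O(n\log(2nN))$ comparisons. ∎

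Table 1 compares these results with the earlier ones.

**Table 1.** Evaluation bounds for nonconvex functions with a Lipschitz gradient, for fixed $\Delta,L,M$.

| Method | Information | Lipschitz Hessian | Lipschitz third derivative |
|---|---|---|---|
| Carmon et al. [6] | values, gradients | $O(\varepsilon^{-7/4}\log\varepsilon^{-1})$ | $O(\varepsilon^{-5/3}\log\varepsilon^{-1})$ |
| Li and Lin [7] | gradients | $O(\varepsilon^{-7/4})$ | – |
| Normalized gradient descent | directions | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| **Theorem 10** | directions | $O(\varepsilon^{-7/4})$ | $O(\varepsilon^{-5/3})$ |
| Wang et al. [17] | comparisons | $\widetilde O(n^2\varepsilon^{-3/2})$ | – |
| **Corollary 12** | comparisons | $\widetilde O(n\varepsilon^{-7/4})$ | $\widetilde O(n\varepsilon^{-5/3})$ |

## 5. Conclusions

Under Assumption A, gradient directions suffice for the best known dimension-free exponents in nonconvex first-order optimization. The result relates to earlier work as follows.

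(a) In [1], angle information modifies a formula that also uses magnitudes, and convergence is proved without a rate. Here directions are the only information, and they yield accelerated rates.

(b) Compared with full-gradient methods [6–9], nothing is lost in the exponent. What is lost is the ability to recognize which generated point is nearly stationary.

(c) Compared with [17], the number of comparisons is linear in $n$ up to a logarithm. For a Lipschitz Hessian, our bound is the smaller one once $n$ exceeds $\varepsilon^{-1/4}$ by a logarithmic factor.

The method is a complexity result and has not been tested numerically. Its constants are large, the $\kappa_i$ come from a compactness argument, and each step requires projections onto an intersection of $O(\log N)$ balls. Unlike the CG method, it is not designed to terminate finitely on quadratics. Whether a single formula of type (2) can achieve the same bounds from directions alone remains open.

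## References

[1] S. Yao, X. Lu, and Z. Wei, "A conjugate gradient method with global convergence for large-scale unconstrained optimization problems," *Journal of Applied Mathematics*, 2013.

[2] Z. Wei, S. Yao, and L. Liu, "The convergence properties of some new conjugate gradient methods," *Applied Mathematics and Computation*, vol. 183, pp. 1341–1350, 2006.

[3] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, pp. 87–101, 2001.

[4] R. Chan–Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression," *EURO Journal on Computational Optimization*, vol. 10, 2022.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

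[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "'Convex until proven guilty': dimension-free acceleration of gradient descent on non-convex functions," in *Proceedings of ICML*, 2017.

[7] H. Li and Z. Lin, "Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity," *Journal of Machine Learning Research*, vol. 24, 2023.

[8] N. Marumo and A. Takeda, "Parameter-free accelerated gradient descent for nonconvex minimization," *SIAM Journal on Optimization*, vol. 34, 2024.

[9] S. Xiong, S. Jerad, and C. Cartis, "A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate," arXiv:2605.02127, 2026.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points II: first-order methods," *Mathematical Programming*, vol. 185, 2021.

[11] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," preprint, 2026.

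[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] W. R. Boland, E. R. Kamgnia, and J. S. Kowalik, "A conjugate-gradient optimization method invariant to nonlinear scaling," *Journal of Optimization Theory and Applications*, vol. 27, 1979.

[14] A. Lobanov, A. Gasnikov, and A. Krasnov, "Acceleration exists! Optimization problems when oracle can only compare objective function values," arXiv:2402.09014, 2024.

[15] P. Richtárik and A. Mahran, "Near-optimal smooth convex optimization with a comparison oracle," arXiv:2611.29533, 2026.

[16] C. Zhang and T. Li, "Comparisons are all you need for optimizing smooth functions," arXiv:2405.11454v1, 2024.

[17] H. Wang, C. Zhang, X. Tao, Y. Zhang, and T. Li, "Finding stationary points by comparisons," arXiv:2606.27082, 2026.

[18] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, vol. 16, 2006.

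[19] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.
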